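# SHARP STABILITY BOUNDS FOR POLYNOMIAL SPECTRAL GRAPH FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kenlay, Thanou and Dong proved that polynomial graph filters are linearly stable under changes of the normalised Laplacian. Their constant can be exponentially larger than necessary. We first prove that a filter of order $K$ has stability constant at most $K^2$ times its largest gain at the $K+1$ Chebyshev extreme points. This extends the Duffin–Schaeffer inequality for the first derivative from real numbers to non-commuting Hermitian matrices, with no loss in the constant. It improves the bound given by Markov's inequality in Banach spaces by a factor that can be of order $\log K$. We then determine the exact worst-case change of a filter with bounded response, as a function of the order and the size of the perturbation. Both bounds hold for multi-channel filters, and both are optimal for every $K$, even for edge removals in connected binary graphs.

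**Index Terms**— Graph signal processing, spectral graph filters, stability analysis, Duffin–Schaeffer inequality

## 1. INTRODUCTION

A spectral graph filter processes a signal on a network by applying a function of the graph Laplacian to it [2]. Polynomials are the usual choice of function, since they need no eigendecomposition, and they form the convolutional layers of many graph neural networks [3], [4]. The graph is rarely known exactly, so one would like to know how far the output can move when the graph is perturbed.

Kenlay, Thanou and Dong [1, Theorem 2] considered a filter $g(x)=\sum_{k=0}^K\theta_kx^k$ with $K\ge2$, applied to the scaled normalised Laplacian $\tilde{\mathcal L}=\mathcal L-\mathbf I_n$. They proved that

$$
\|g(\tilde{\mathcal L})-g(\tilde{\mathcal L}_p)\|_2\le\frac14(K^2-1)\Big(\frac{K+1}{K-1}\Big)^K\Big(\sum_{k=1}^K|\theta_k|\Big)\|\mathcal L-\mathcal L_p\|_2,\tag{1}
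$$

where $\mathcal L_p$ belongs to the perturbed graph. They observed that this bound is loose and asked for practical ones. They later lowered the constant to $\sum_kk|\theta_k|$ [5]. Other classes of filters and other perturbation models are treated in [6], [7], and a recent Frobenius-norm analysis estimates Chebyshev filters term by term, with weight $k^2$ on the $k$th term [8]. Sums of absolute coefficients ignore cancellation between terms.

Two general theories give bounds in terms of the frequency response. The theory of operator Lipschitz functions [9] provides Peller's Besov-space estimate, and from it constants of order $\|g'\|_\infty\log K$, up to unspecified absolute factors. Sarantopoulos' Markov inequality for Banach spaces [10] (see also Harris [11]) gives the explicit constant $K^2\|g\|_\infty$, where the maximum is taken over $[-1,1]$. The latter is the closest earlier bound that we know of.

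Our first contribution is the inequality

$$
\|g(\tilde{\mathcal L})-g(\tilde{\mathcal L}_p)\|_2\le K^2\max_{0\le j\le K}\Big|g\Big(\cos\frac{j\pi}K\Big)\Big|\;\|\mathcal L-\mathcal L_p\|_2 .\tag{2}
$$

For real numbers in place of matrices, this is due to Duffin and Schaeffer [12]. Their result does not transfer directly, because scalar Lipschitz bounds generally fail for matrices in the operator norm [9]. The Banach space inequality does not give Eq. (2) either, because a polynomial bounded by one at these points can be of size $\log K$ between them. Our proof starts from an interpolation formula for Bezoutians that goes back to Borchardt [13]. The new step is to majorise that formula by a sum of squares which can be evaluated in closed form. We also obtain a constant which, for every filter, is at most each of the explicit constants above.

Our second contribution is the optimal nonlinear bound in terms of $\|g\|_\infty$, for perturbations of any size. Here we adapt Harris' method of bivariate interpolation [11] from derivatives to finite differences. Finally, we show that neither result can be improved by restricting attention to graphs.

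## 2. PRELIMINARIES

Let $\mathcal G$ and $\mathcal G_p$ be undirected graphs with non-negative weights on the same $n$ nodes. A graph with adjacency matrix $\mathbf W$ and degree matrix $\mathbf D$ has normalised Laplacian $\mathcal L=\mathbf I_n-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$, where $\mathbf D^{-1/2}$ is set to zero at isolated nodes. The matrix $\tilde{\mathcal L}=\mathcal L-\mathbf I_n$ is a *Hermitian contraction*, that is, a Hermitian matrix with spectrum in $[-1,1]$.

A filter of order $K\ge1$ is a polynomial $g(x)=\sum_{k=0}^K\theta_kx^k$. To cover filters with several input and output channels, we allow the $\theta_k$ to be complex matrices of a common size, and write $|\cdot|$ for their operator norm. We set $g(\mathbf A)=\sum_k\mathbf A^k\otimes\theta_k$. By the spectral theorem, every Hermitian contraction satisfies

$$
\|g(\mathbf A)\|_2\le\|g\|_\infty:=\max_{-1\le x\le1}|g(x)|.
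$$

The divided difference of $g$ is the polynomial $g[x,y]=(g(x)-g(y))/(x-y)$.

The Chebyshev polynomials are given by $T_k(\cos\phi)=\cos k\phi$ and $U_{k-1}(\cos\phi)=\sin k\phi/\sin\phi$. For a filter of order $K$ we write

$$
\eta_j=\cos\frac{j\pi}K\quad(0\le j\le K),\qquad\|g\|_\eta=\max_j|g(\eta_j)|.
$$

The points $\eta_j$ are the zeros of $\omega(x)=(x^2-1)U_{K-1}(x)$. Put $\epsilon_0=\epsilon_K=\frac12$ and $\epsilon_j=1$ otherwise. Since $\omega'=KT_K+xU_{K-1}$, the Lagrange basis at these points is

$$
\ell_j(x)=\frac{w_j\,\omega(x)}{x-\eta_j},\qquad w_j=\frac1{\omega'(\eta_j)}=\frac{(-1)^j\epsilon_j}K.
$$

For $i\ne j$ we also use the polynomial $\omega_{ij}(x)=\omega(x)/\big((x-\eta_i)(x-\eta_j)\big)$.

## 3. STABILITY OF POLYNOMIAL FILTERS

Following [1], we refer to $\|g(\tilde{\mathcal L})-g(\tilde{\mathcal L}_p)\|_2$ as the filter distance and to $\|\mathcal L-\mathcal L_p\|_2$ as the Laplacian distance. Let $\kappa(g)$ be the least constant such that

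$$
\|g(\mathbf A)-g(\mathbf B)\|_2\le\kappa(g)\|\mathbf A-\mathbf B\|_2
$$

for all Hermitian contractions $\mathbf A,\mathbf B$ of any common size. Then $\kappa$ is a seminorm, and it bounds the ratio of the two distances. The following known result is our benchmark. It is not used in our proofs.

**Theorem 1** (Sarantopoulos [10]). *If a real polynomial of degree at most $K$ on a real Banach space is bounded in modulus by one on the unit ball, then its derivative has norm at most $K^2$ on that ball.*

Applying this to $\mathbf A\mapsto\operatorname{Re}\langle\mathbf a,g(\mathbf A)\mathbf b\rangle$, for unit vectors $\mathbf a$ and $\mathbf b$, gives $\kappa(g)\le K^2\|g\|_\infty$.

Our aim is to replace $\|g\|_\infty$ by $\|g\|_\eta$. For $K=1$ this is immediate, since $\kappa(g)=|\theta_1|=\frac12|g(1)-g(-1)|$.

### 3.1. Higher-order filters

All lemmas are proved in Appendix A. The first is the standard factorisation bound for Schur multipliers (see [9]), in the form that we need.

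**Lemma 1.** *Suppose that $g[x,y]=\sum_l\gamma_lu_l(x)v_l(y)$ is a finite sum, where $u_l,v_l$ are real polynomials and $\gamma_l$ are matrices. If $\sum_l|\gamma_l|u_l^2\le M$ and $\sum_l|\gamma_l|v_l^2\le M$ on $[-1,1]$, then $\kappa(g)\le M$.*

We apply it to two expansions of $g[x,y]$. For the first, write $g=\sum_kc_kT_k$ and define the seminorm

$$
S(g)=|\beta_0|+4\sum_{m=1}^{K-1}m|\beta_m|,\qquad\beta_m=c_{m+1}+c_{m+3}+c_{m+5}+\cdots.
$$

**Lemma 2.** *We have $\kappa(g)\le S(g)\le\min\{\sum_kk|\theta_k|,\ \sum_kk^2|c_k|\}$. If $g$ is scalar and all $\beta_m\ge0$, then $S(g)=g'(1)$.*

The second expansion is Borchardt's formula [13] for the Bezoutian of $g$ and $1$.

**Lemma 3.** *Every filter of order $K$ satisfies*

$$
g[x,y]=\sum_{j=0}^K\sum_{i\ne j}g(\eta_j)\,w_iw_j(\eta_i-\eta_j)\,\omega_{ij}(x)\,\omega_{ij}(y).
$$

We will use the inequality $|\eta_i-\eta_j|\le1-\eta_i\eta_j$. It is an equality whenever one of the two points is $\pm1$, and it leads to a sum that can be computed exactly.

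**Lemma 4.** *Let $K\ge2$ and define*

$$
P(x)=\sum_{j=1}^{K-1}\ \sum_{\substack{0\le i\le K\\ i\ne j}}|w_iw_j|(1-\eta_i\eta_j)\,\omega_{ij}(x)^2,
$$

$$
R(x)=2T_K(x)^2-\frac3K\,xT_K(x)U_{K-1}(x)+x^2.
$$

*Then, for $-1<x<1$,*

$$
P(x)=\frac23(K^2-1)-\frac{R(x)}{2(1-x^2)}.
$$

**Lemma 5.** *Let $K\ge2$. Then $R\ge0$ on $[-1,1]$.*

These lemmas give the main result.

**Theorem 2.** *Every polynomial filter $g$ of order $K$ satisfies $\kappa(g)\le K^2\|g\|_\eta$. Consequently, for any graph and any perturbation of it,*

$$
\|g(\tilde{\mathcal L})-g(\tilde{\mathcal L}_p)\|_2\le C(g)\,\|\mathcal L-\mathcal L_p\|_2\le K^2\|g\|_\eta\,\|\mathcal L-\mathcal L_p\|_2,
$$

*where $C(g)=\min_h\{S(h)+K^2\|g-h\|_\eta\}$ and $h$ ranges over filters of order $K$.*

*Proof.* We may assume that $K\ge2$ and $\|g\|_\eta=1$. We separate the two endpoints from the interior points. Put

$$
V=\frac{U_{K-1}}K,\qquad e(x)=\frac{1+x}2\,g(1)+(-1)^{K-1}\frac{1-x}2\,g(-1),\qquad g_\circ=g-Ve.
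$$

We have $V(1)=1$, $V(-1)=(-1)^{K-1}$, and $V(\eta_j)=0$ for $0<j<K$. Thus $g_\circ$ has order $K$, vanishes at $\pm1$, and agrees with $g$ at the other $\eta_j$.

Expand $g_\circ[x,y]$ by Lemma 3. Only terms with $0<j<K$ remain. The coefficient of $\omega_{ij}(x)\omega_{ij}(y)$ in the term $(i,j)$ has norm at most

$$
|w_iw_j|\,|\eta_i-\eta_j|\le|w_iw_j|(1-\eta_i\eta_j),
$$

because $(1\pm\eta_i)(1\mp\eta_j)\ge0$. Lemmas 1, 4 and 5, with the continuity of $P$, give

$$
\kappa(g_\circ)\le\max_{[-1,1]}P\le\tfrac23(K^2-1).\tag{3}
$$

Next, $V=\frac1K\sum_{l=0}^{K-1}T_{|K-1-2l|}$. Hence $\|V\|_\infty\le1$, and Lemma 2 gives

$$
\kappa(V)\le\frac1K\sum_{l=0}^{K-1}(K-1-2l)^2=\tfrac13(K^2-1).
$$

The filter $e$ is affine with $|e(\pm1)|\le1$, so $\|e\|_\infty\le1$ and $\kappa(e)\le1$. The identity

$$
(Ve)(\mathbf A)-(Ve)(\mathbf B)=\big((V(\mathbf A)-V(\mathbf B))\otimes\mathbf I\big)e(\mathbf A)+\big(V(\mathbf B)\otimes\mathbf I\big)\big(e(\mathbf A)-e(\mathbf B)\big)
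$$

therefore yields

$$
\kappa(Ve)\le\tfrac13(K^2-1)+1.\tag{4}
$$

Adding Eqs. (3) and (4) gives $\kappa(g)\le K^2$, which is the first claim.

For any $h$, the first claim and Lemma 2 give $\kappa(g)\le\kappa(h)+\kappa(g-h)\le S(h)+K^2\|g-h\|_\eta$. Thus $\kappa(g)\le C(g)$, and the choice $h=0$ shows that $C(g)\le K^2\|g\|_\eta$. $\square$

For a real scalar filter, $C(g)$ is the value of a linear program with $O(K)$ variables. The choices $h=g$ and $h=0$ show that

$$
C(g)\le\min\Big\{\sum_kk|\theta_k|,\ \sum_kk^2|c_k|,\ K^2\|g\|_\infty\Big\}.
$$

The choice $h=\theta_0$ gives $C(g)\le K^2\sum_{k\ge1}|\theta_k|$. For every non-constant filter this is strictly smaller than the constant in Eq. (1), whose numerical factor is at least $\frac14\exp(2)(K^2-1)>K^2$.

### 3.2. Perturbations of a given size

A linear bound must be wasteful for large perturbations, since the filter distance never exceeds $2\|g\|_\infty$. The exact transition is described by

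$$
\Omega_K(\delta)=\begin{cases}1-T_K(1-\delta),&0\le\delta\le1-\cos(\pi/K),\\2,&\delta>1-\cos(\pi/K).\end{cases}
$$

We need a finite-difference formula with positive weights. It uses the bivariate Chebyshev points studied by Xu [14] and Harris [11].

**Lemma 6.** *Let $\eta_1<r<1$. There are positive numbers $\mu_{ij}$, indexed by even $i$ and odd $j$ in $\{0,\dots,K\}$, such that every polynomial $f(s,t)$ of total degree at most $K$ satisfies*

$$
f(1,r)-f(r,1)=\sum_{i,j}\mu_{ij}\big(f(\eta_i,\eta_j)-f(\eta_j,\eta_i)\big).
$$

*Moreover, $2\sum_{i,j}\mu_{ij}=1-T_K(r)$.*

**Theorem 3.** *For every polynomial filter $g$ of order $K$ and all Hermitian contractions $\mathbf A,\mathbf B$,*

$$
\|g(\mathbf A)-g(\mathbf B)\|_2\le\|g\|_\infty\,\Omega_K\big(\|\mathbf A-\mathbf B\|_2\big).
$$

*In particular, the filter distance is at most $\|g\|_\infty\,\Omega_K(\|\mathcal L-\mathcal L_p\|_2)$.*

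*Proof.* Let $\delta=\|\mathbf A-\mathbf B\|_2$ and $r=1-\delta$. The claim is trivial unless $\eta_1<r<1$. In that case define the linear map

$$
\mathbf M(s,t)=\frac{s+t}{1+r}\cdot\frac{\mathbf A+\mathbf B}2+\frac{s-t}{1-r}\cdot\frac{\mathbf A-\mathbf B}2.
$$

Then $\mathbf M(1,r)=\mathbf A$, $\mathbf M(r,1)=\mathbf B$ and $\mathbf M(1,-1)=(\mathbf A-\mathbf B)/\delta$. It follows that $\mathbf M(s,t)$ is a Hermitian contraction on the convex hull of $\pm(1,r)$, $\pm(r,1)$ and $\pm(1,-1)$. This hull is the hexagon

$$
\{(s,t):|s|\le1,\ |t|\le1,\ |s+t|\le1+r\}.
$$

It contains $(\eta_i,\eta_j)$ whenever $i\ne j$, because then $|\eta_i+\eta_j|\le1+\eta_1$. Apply Lemma 6 to each entry of $f(s,t)=g(\mathbf M(s,t))$. Every value of $f$ on the right-hand side has norm at most $\|g\|_\infty$, so

$$
\|g(\mathbf A)-g(\mathbf B)\|_2\le2\|g\|_\infty\sum_{i,j}\mu_{ij}=\|g\|_\infty\big(1-T_K(1-\delta)\big).\qquad\square
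$$

For $K\ge2$ we have $T_K'<K^2$ on $(-1,1)$, so $\Omega_K(\delta)<K^2\delta$ for every $\delta>0$. Theorem 3 therefore strictly improves the bound that follows from Theorem 1.

## 4. EXTREMAL STRUCTURAL PERTURBATIONS

Normalised Laplacians are special among Hermitian matrices, and one might hope for better bounds when the perturbation consists of edge removals. We now show that no such improvement is possible. The worst case occurs when the removals make the graph bipartite.

**Theorem 4.** *For every rational $\delta\in(0,1)$ there are connected binary graphs $\mathcal G$ and $\mathcal G_p$, the second obtained from the first by removing edges, such that $\|\mathcal L-\mathcal L_p\|_2=\delta$ and every filter satisfies*

$$
\|g(\tilde{\mathcal L})-g(\tilde{\mathcal L}_p)\|_2\ge|g(1)-g(1-\delta)|.\tag{5}
$$

*On these graphs the following statements hold for every $K\ge1$.*

1. *The factor $K^2$ in Eq. (2) cannot be lowered.*
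2. *For each such $\delta$, a non-zero filter attains equality in Theorem 3.*
3. *If $g$ is scalar and all $\beta_m\ge0$, then its best stability constant is exactly $C(g)=g'(1)$.*

*Proof.* Choose integers $1\le d<N$, with $N$ even, such that $\delta=2d/(N+d)$. Let $\mathbf H$ be the adjacency matrix of a simple $d$-regular graph on $N$ nodes, and let $\mathbf J$ be the $N\times N$ all-ones matrix. Define the two graphs by

$$
\mathbf W=\begin{pmatrix}\mathbf H&\mathbf J\\\mathbf J&\mathbf H\end{pmatrix},\qquad\mathbf W_p=\begin{pmatrix}\mathbf 0&\mathbf J\\\mathbf J&\mathbf 0\end{pmatrix}.
$$

Then $\tilde{\mathcal L}=-\mathbf W/(N+d)$ and $\tilde{\mathcal L}_p=-\mathbf W_p/N$. The vector $(\mathbf 1,\mathbf 1)$ has eigenvalue $-1$ for both matrices. The vector $(\mathbf 1,-\mathbf 1)$ has eigenvalue $1-\delta$ for $\tilde{\mathcal L}$ and $1$ for $\tilde{\mathcal L}_p$, which gives Eq. (5). On the orthogonal complement of these two vectors, $\tilde{\mathcal L}_p$ vanishes and $\tilde{\mathcal L}$ has norm at most $d/(N+d)=\delta/2$. The Laplacian distance is therefore $\delta$.

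Letting $\delta\to0$ shows that any stability constant for $g$ is at least $|g'(1)|$. Statement 1 follows from $\|T_K\|_\eta=1$ and $T_K'(1)=K^2$. Statement 3 follows from Theorem 2 and $C(g)\le S(g)=g'(1)$.

For statement 2, take $g(x)=T_K(1-\lambda(1-x))$ with $\lambda=\min\{1,(1-\eta_1)/\delta\}$. Then $\|g\|_\infty=1$ and $g(1)-g(1-\delta)=\Omega_K(\delta)$. $\square$

## 5. EXAMPLES

Table 1 compares the explicit constants on three filters. The first two are $T_K$ and $T_K-T_{K-2}$, for which Theorem 4 shows that $C(g)$ is exact. For $T_{10}$, Eq. (1) gives about $6.2\times10^5$ and the bound of [5] gives $23780$, while the true constant is $100$.

The third filter shows the gain from using only the points $\eta_j$. For odd $K\ge3$, define $g_\star$ by $g_\star(\eta_j)=(-1)^j\operatorname{sign}(\eta_j)$. Then $T_K-g_\star=2\sum_{\eta_j<0}(-1)^j\ell_j$, and each term has $|\ell_j'(1)|=2\epsilon_j/(1-\eta_j)\le2\epsilon_j$. Hence $g_\star'(1)\ge K^2-2K$, so Eq. (2) is asymptotically exact for $g_\star$. On the other hand, $|\omega(0)|=1$ and $|\eta_j|\le\pi|K-2j|/(2K)$ give

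$$
\|g_\star\|_\infty\ge|g_\star(0)|=\frac1K\sum_j\frac{\epsilon_j}{|\eta_j|}\ge\frac4\pi\Big(1+\frac13+\dots+\frac1{K-2}\Big)\ge\frac2\pi\log K.
$$

Discrete cosine inversion shows that, for odd $l<K$,

$$
|c_{K-l}|=\frac2K\Big|\sum_j\epsilon_j\operatorname{sign}(\eta_j)T_l(\eta_j)\Big|=\frac2{K\sin(l\pi/2K)}\ge\frac4{\pi l}.
$$

Thus $\sum_kk^2|c_k|$ has order at least $K^2\log K$. Since $g_\star$ is even, its leading monomial coefficient is $2^{K-2}c_{K-1}$.

**Table 1:** Stability constants as $K$ grows.

| Constant | $T_K$ | $T_K-T_{K-2}$ | $g_\star$ |
|---|---|---|---|
| Eq. (1), or $\sum k\lvert\theta_k\rvert$ | $\ge2^{K-1}$ | $\ge2^{K-1}$ | $\ge2^{K-2}$ |
| $\sum k^2\lvert c_k\rvert$ | $K^2$ | $\sim2K^2$ | $\gtrsim K^2\log K$ |
| $K^2\lVert g\rVert_\infty$ (Theorem 1) | $K^2$ | $\sim2K^2$ | $\gtrsim K^2\log K$ |
| $C(g)$ (Theorem 2) | $K^2$ | $4(K-1)$ | $\le K^2$ |
| Best constant on graphs | $K^2$ | $4(K-1)$ | $\ge K^2-2K$ |

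The choice of points matters. ChebNetII [4] parametrises a filter by its values at the zeros $x_j=\cos\frac{(2j+1)\pi}{2N}$ of $T_N$, where $N=K+1$. The corresponding Lagrange basis $\hat\ell_j$ satisfies

$$
|\hat\ell_j(1)|=\frac1N\cot\frac{(2j+1)\pi}{4N},\qquad\hat\ell_j'(1)=\hat\ell_j(1)\Big(N^2-\frac1{1-x_j}\Big).
$$

Since $1/(1-x_j)\le2N^2/(2j+1)^2$, we get $\sum_j|\hat\ell_j'(1)|=\frac2\pi K^2\log K+O(K^2)$. By Eq. (5), parameters in $[-1,1]$ can produce a stability constant this large. Parametrising the same space of filters at the points $\eta_j$ lowers the worst case to exactly $K^2$.

## 6. CONCLUSION

We proved that $K+1$ samples of the frequency response control the stability of a polynomial graph filter with the optimal factor $K^2$, independently of the numbers of nodes and channels. We also found the exact worst-case filter distance for a uniformly bounded response. Optimality here is over classes of filters: $C(g)$ is exact for the filters in Theorem 4, but we do not claim this for every filter, and smoothness-based estimates [9] may be smaller for some. It remains open whether $\|g\|_\infty$ can be replaced by $\|g\|_\eta$ in Theorem 3 when the Laplacian distance is at most $1-\cos(\pi/K)$.

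## A. PROOFS OF LEMMAS

### A.1. Proof of Lemma 1

*Proof.* Let $\mathbf E=\mathbf A-\mathbf B$. The linear map $x^ay^b\mapsto\mathbf A^a\mathbf E\mathbf B^b$ sends $(x^k-y^k)/(x-y)$ to $\mathbf A^k-\mathbf B^k$, by telescoping. Hence

$$
g(\mathbf A)-g(\mathbf B)=\sum_lu_l(\mathbf A)\,\mathbf E\,v_l(\mathbf B)\otimes\gamma_l.
$$

For unit vectors $\mathbf a$ and $\mathbf b$ it follows that

$$
|\langle\mathbf a,(g(\mathbf A)-g(\mathbf B))\mathbf b\rangle|\le\|\mathbf E\|_2\sum_l|\gamma_l|\,\|(u_l(\mathbf A)\otimes\mathbf I)\mathbf a\|_2\,\|(v_l(\mathbf B)\otimes\mathbf I)\mathbf b\|_2.
$$

The spectral theorem gives $\sum_l|\gamma_l|u_l(\mathbf A)^2\preceq M\mathbf I$ and $\sum_l|\gamma_l|v_l(\mathbf B)^2\preceq M\mathbf I$. By the Cauchy–Schwarz inequality, the sum in the last display is at most $M$. $\square$

### A.2. Proof of Lemma 2

*Proof.* Put $x=\cos\phi$, $y=\cos\psi$, $\sigma=(\phi+\psi)/2$ and $\tau=(\phi-\psi)/2$. Then

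$$
T_k[x,y]=\frac{\sin k\sigma}{\sin\sigma}\cdot\frac{\sin k\tau}{\sin\tau}=\sum_{u,v}\exp\big(\mathrm i(u\sigma+v\tau)\big),
$$

where $u$ and $v$ run from $1-k$ to $k-1$ in steps of two. Substitute $u=a+b$ and $v=a-b$. Then $u\sigma+v\tau=a\phi+b\psi$ and $\max\{|u|,|v|\}=|a|+|b|$. Averaging over the signs of $a$ and $b$ gives

$$
T_k[x,y]=\sum_{\substack{(a,b)\in\mathbb Z^2\\k-|a|-|b|\in\{1,3,5,\dots\}}}T_{|a|}(x)\,T_{|b|}(y).\tag{6}
$$

This is a form of the known relation between divided differences and $\ell_1$ Dirichlet kernels [15]. It implies that

$$
g[x,y]=\sum_{(a,b)\in\mathbb Z^2}\beta_{|a|+|b|}\,T_{|a|}(x)\,T_{|b|}(y).
$$

For $m\ge1$ there are $4m$ pairs with $|a|+|b|=m$, so Lemma 1 gives $\kappa(g)\le S(g)$. If all $\beta_m\ge0$, setting $x=y=1$ gives $g'(1)=S(g)$. Both $T_k$ and $x^k$ have non-negative Chebyshev coefficients, so $S(T_k)=k^2$ and $S(x^k)=k$. The triangle inequality for $S$ completes the proof. $\square$

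### A.3. Proof of Lemma 3

*Proof.* Since $\sum_i\ell_i=1$,

$$
\ell_j(x)-\ell_j(y)=\sum_{i\ne j}\big(\ell_j(x)\ell_i(y)-\ell_i(x)\ell_j(y)\big).
$$

Substitute $\ell_j(x)=w_j(x-\eta_i)\omega_{ij}(x)$ and $\ell_i(x)=w_i(x-\eta_j)\omega_{ij}(x)$, and use

$$
(x-\eta_i)(y-\eta_j)-(x-\eta_j)(y-\eta_i)=(x-y)(\eta_i-\eta_j).
$$

This proves the formula for $\ell_j$. The general case follows from $g=\sum_jg(\eta_j)\ell_j$. $\square$

### A.4. Proof of Lemma 4

*Proof.* By continuity we may assume that $x$ is none of the $\eta_j$. Write $T=T_K$, $U=U_{K-1}$ and

$$
\nu=1-x^2,\qquad t=KT/U,\qquad m=K^2/U^2.
$$

The identities $T^2+\nu U^2=1$, $T'=KU$ and $\nu U'=xU-KT$ give

$$
m-t^2=K^2\nu,\qquad\nu t'=m-xt,\qquad\nu m'=2m(t-x).
$$

Differentiating the middle equation gives $\nu^2t''=2mt-xm-t$. Differentiating once more gives

$$
\begin{aligned}
\nu^3t'''&=4x(2mt-xm-t)+2m(t-x)(2t-x)+(2m-1)(m-xt)-m\nu\\
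&=4mt^2+2m^2-(2+x^2)m-3xt.
\end{aligned}\tag{7}
$$

Lagrange interpolation of $T$ yields $\sum_i\epsilon_i/(x-\eta_i)=KT/\omega=-t/\nu$. Multiply this identity by $1\pm x$ and differentiate once. Separately, multiply it by $\nu$ and differentiate three times. The polynomial parts disappear, and we obtain

$$
\Sigma_\pm:=\sum_{i=0}^K\frac{\epsilon_i(1\pm\eta_i)}{(x-\eta_i)^2}=\Big(\frac t{1\mp x}\Big)'=\frac{(m\pm t)(1\pm x)}{\nu^2},\qquad\sum_{j=1}^{K-1}\frac{1-\eta_j^2}{(x-\eta_j)^4}=\frac{t'''}6.
$$

By symmetry in $i$ and $j$,

$$
\sum_{i,j=0}^K\frac{\epsilon_i\epsilon_j(1-\eta_i\eta_j)}{(x-\eta_i)^2(x-\eta_j)^2}=\Sigma_+\Sigma_-=\frac{m^2-t^2}{\nu^3}.
$$

The terms with $j\in\{0,K\}$ contribute

$$
\frac{\Sigma_-}{2(1-x)^2}+\frac{\Sigma_+}{2(1+x)^2}=\frac{m-xt}{\nu^3},
$$

and the terms with $0<i=j<K$ contribute $t'''/6$. Removing both groups and multiplying by $\omega^2/K^2=\nu^2/m$ leaves $P$. By Eq. (7),

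$$
\begin{aligned}
m\nu P&=m^2-t^2-(m-xt)-\tfrac16\big(4mt^2+2m^2-(2+x^2)m-3xt\big)\\
&=\tfrac23m(m-t^2)-\tfrac23m\nu-\tfrac12\big(2t^2-3xt+x^2m\big).
\end{aligned}
$$

Divide by $m\nu$, and use $m-t^2=K^2\nu$, $t^2/m=T^2$ and $t/m=TU/K$. $\square$

### A.5. Proof of Lemma 5

*Proof.* The polynomial $R$ is even, so it suffices to consider $x=\cos\phi$ with $0<\phi\le\pi/2$.

Suppose first that $\phi\ge\pi/(2K)$. Then $|U_{K-1}(x)|/K\le1/\big(K\sin\frac\pi{2K}\big)\le1/\sqrt2$. Since $2T_K^2+x^2\ge2\sqrt2\,|xT_K|$ and $2\sqrt2>3/\sqrt2$, we have $R(x)\ge0$.

Now suppose that $\phi<\pi/(2K)$, and put $f(\lambda)=\sin^2(\phi\sqrt\lambda)$. From

$$
xT_K(x)U_{K-1}(x)=\tfrac12\cot\phi\,\sin2K\phi=\sum_{k=0}^K\epsilon_k\cos2k\phi
$$

we obtain

$$
R(x)=\frac6K\sum_{k=1}^K\epsilon_kf(k^2)-f(1)-2f(K^2).
$$

We have $f'(\lambda)=\phi^2(\sin z)/z$ with $z=2\phi\sqrt\lambda$, and $z<\pi$ for $\lambda\le K^2$. Hence $f$ is concave on $[0,K^2]$. Let $a+b\lambda$ be the affine function that agrees with $f$ at $1$ and $K^2$. Concavity gives $f(\lambda)\ge a+b\lambda$ on $[1,K^2]$, and also $a\ge f(0)=0$. Since $\sum_{k=1}^K\epsilon_k=K-\frac12$ and $\sum_{k=1}^K\epsilon_kk^2=K(2K^2+1)/6$,

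$$
R(x)\ge\Big(6-\frac3K\Big)a+(2K^2+1)b-3a-(2K^2+1)b=\Big(3-\frac3K\Big)a\ge0.\qquad\square
$$

### A.6. Proof of Lemma 6

*Proof.* Put $F(s,t)=f(s,t)-f(t,s)$ and expand

$$
F(\cos u,\cos v)=\sum_{|a|+|b|\le K}F_{a,b}\exp\big(\mathrm i(au+bv)\big).
$$

The coefficients are even in each index and satisfy $F_{a,b}=-F_{b,a}$. Define

$$
\langle F\rangle=\frac2{K^2}\sum_{\substack{0\le i,j\le K\\i+j\text{ odd}}}\epsilon_i\epsilon_jF(\eta_i,\eta_j),
$$

and likewise for other polynomials. This is the average over the points $(u,v)=(i\pi/K,j\pi/K)$, with $i,j$ taken modulo $2K$ and $i+j$ odd. On these points, $\exp(\mathrm i(au+bv))$ has average $1$ if $a\equiv b\equiv0$ modulo $2K$, average $-1$ if $a\equiv b\equiv K$ modulo $2K$, and average $0$ otherwise.

For $a,b\ge0$ with $a+b\le K$, the quantity $\langle F\,T_a(s)T_b(t)\rangle$ therefore equals

- $F_{a,b}$, if $a+b<K$;
- $F_{a,b}-F_{-b,-a}=2F_{a,b}$, if $a+b=K$ and $a,b>0$;
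- $F_{K,0}+F_{-K,0}-F_{0,K}-F_{0,-K}=4F_{K,0}$, if $(a,b)=(K,0)$, and similarly $4F_{0,K}$ if $(a,b)=(0,K)$.

Let $\rho_{a,b}$ be $1$, $\frac12$ and $\frac14$ in these three cases. Then $F(1,r)=\langle FQ\rangle$, where

$$
Q(s,t)=\sum_{|a|+|b|\le K}\rho_{|a|,|b|}\,T_{|a|}(s)\,T_{|b|}(t)\,T_{|b|}(r).
$$

We now evaluate $Q$. Let $q(x)=(1+x)T_K(x)=T_K+\frac12(T_{K+1}+T_{K-1})$. By Eq. (6), $q[x,y]$ is the sum of $T_{|a|}(x)T_{|b|}(y)$ over $|a|+|b|\le K$, with the terms on $|a|+|b|=K$ halved. Write $r=\cos\phi$ with $0<\phi<\pi/K$, and put $c=T_K(r)\in(-1,1)$. For $t=\cos v$ let $y_\pm=\cos(v\pm\phi)$. Since $2T_b(t)T_b(r)=T_b(y_+)+T_b(y_-)$,

$$
Q(s,t)=\tfrac12\big(q[s,y_+]+q[s,y_-]\big)-\tfrac12\big(T_K(s)+c\,T_K(t)\big).
$$

Take $(s,t)=(\eta_i,\eta_j)$ with $i+j$ odd. Then $T_K(s)=-T_K(t)=(-1)^i$ and $T_K(y_\pm)=-(-1)^ic$. In particular $s\ne y_\pm$, and

$$
q[s,y_\pm]=(-1)^i\Big(\frac{(1+c)(1+s)}{s-y_\pm}-c\Big).
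$$

We have $y_++y_-=2rt$ and $\Delta:=(s-y_+)(s-y_-)=s^2+t^2+r^2-2rst-1$. Hence

$$
Q(s,t)=(-1)^i(1+c)\Big(\frac{(1+s)(s-rt)}\Delta-\frac12\Big).
$$

In $\langle FQ\rangle$, pair the point $(s,t)$, where $i$ is even, with the point $(t,s)$. As $F$ is antisymmetric and $\Delta$ is symmetric, this gives the required formula with

$$
\mu_{ij}=\frac{2\epsilon_i\epsilon_j}{K^2}\big(Q(s,t)-Q(t,s)\big)=\frac{2\epsilon_i\epsilon_j}{K^2}\cdot\frac{(1+c)(1-r)(1+r+s+t)}\Delta.
$$

The numerator is positive, because $s+t\ge-1-\eta_1>-1-r$. The denominator factorises as

$$
\Delta=\Big(r-\cos\frac{(i+j)\pi}K\Big)\Big(r-\cos\frac{(i-j)\pi}K\Big).
$$

Since $i\pm j$ is odd, both cosines are at most $\eta_1<r$. Thus $\mu_{ij}>0$. Finally, taking $f(s,t)=T_K(s)$ gives $2\sum_{i,j}\mu_{ij}=1-T_K(r)$. $\square$
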